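\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\VC}{\mathrm{VC}}
\newcommand{\TOMv}{T_{\mathrm{OMv}}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tOmega}{\widetilde{\Omega}}
\newcommand{\F}{\mathbb{F}}

\title{Lower Bounds for Structured OMv by Splitting Rows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abboud, Akmal, Safier, and Wallheimer recently proved that, for every fixed
$d\ge3$, the promise of VC-dimension at most $d$ speeds up Online
Matrix-Vector Multiplication (OMv) on $n\times n$ matrices by a factor of at
most $\tO(n^{\alpha_d})$, for an explicit $\alpha_d=1/d+O(1/d^2)$. Their proof
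constructs a dense pattern-free filter and covers the input with randomly
permuted copies of it.

We give a shorter proof, with the same exponent, that needs neither a filter
nor a covering. Take about $n^{1-\alpha_d}$ rows of the input and scatter the
ones of each row at random among about $n^{\alpha_d}$ new rows. One union
bound shows that the result is likely to have VC-dimension at most $d$, and
the original rows are recovered by taking ORs.

A deterministic version of this operation recovers their bound for $d=2$.
Assuming the OMv Conjecture, it also shows that for every fixed $d\ge2$ the
query time of Anand, van den Brand, and McCarty has the optimal exponent on
matrices of shape $q^d\times q^2$.
\end{abstract}

\section{Introduction}

In Online Matrix-Vector Multiplication (OMv), an algorithm preprocesses a
matrix $M\in\{0,1\}^{n\times n}$ and is then shown $n$ Boolean vectors in
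turn. It has to report the Boolean product $Mv$ for each vector $v$ before the
next one is revealed. The OMv Conjecture of Henzinger, Krinninger, Nanongkai,
and Saranurak~\cite{HKNS15} says that no randomized algorithm does this in
$O(n^{3-\varepsilon})$ time for a constant $\varepsilon>0$. Many lower bounds
for dynamic problems rest on it, so it is natural to ask which matrices
escape it.

\paragraph{VC-dimension and OMv.}
Anand, van den Brand, and McCarty~\cite{AvdBM25} showed that matrices of
VC-dimension at most $d$ do escape it: for them, $\tO(n^{3-1/d})$ time
suffices.\footnote{A tilde suppresses polylogarithmic factors. The dimension
$d$ is always a constant.} Abboud, Akmal, Safier, and
Wallheimer~\cite{AASW26} then proved that this saving is nearly the largest
possible. Their reduction writes an arbitrary matrix as an OR of about
$n^{1/d+O(1/d^2)}$ matrices. All of these must have small VC-dimension
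\emph{at the same time}, and their filtering framework is what arranges this.
We ask whether that requirement can be dropped.

\begin{quote}
\emph{Can the lower bound be proved by looking at one structured matrix at a
time?}
\end{quote}

\subsection{Overview of Results}

It can. We reduce a horizontal strip of the input to a \emph{single} matrix of
small VC-dimension by splitting its rows at random. This gives the main
theorem of~\cite{AASW26} at full strength. The complete proof consists of one
lemma and a majority vote, and appears in Section~\ref{sec:main}.
Section~\ref{sec:poly}, which the main proof does not use, draws two further
consequences from a deterministic splitting rule.

\subsection{Results in More Detail}

We keep the conventions of~\cite{AASW26}. An algorithm \emph{solves} OMv if,
with probability at least $2/3$, all $n$ of its answers are right. Its total
time counts both preprocessing and queries, and $\TOMv$ is the least
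worst-case total time achievable on unrestricted $n\times n$ matrices. A
structural promise constrains only the matrix, not the queries.

\begin{theorem}[{Abboud et al.~\cite[Theorem 1.4]{AASW26}}]
\label{thm:main}
Fix an integer $d\ge3$ and let
\begin{equation}
\label{eq:alpha}
  \alpha_d=\frac{d^3+3d^2+14d+18}{(d+1)^2(d^2-d+6)}=\frac1d+O(1/d^2).
\end{equation}
If OMv on $n\times n$ matrices of VC-dimension at most $d$ can be solved in
total time $R(n)$, then $R(n)=\tOmega(\TOMv/n^{\alpha_d})$.
\end{theorem}

The theorem is unconditional. Under the OMv Conjecture it reads
$R(n)\ge n^{3-\alpha_d-o(1)}$. Splitting also yields the companion result for
dimension two.

\begin{theorem}[{Abboud et al.~\cite[Theorem 1.5]{AASW26}}]
\label{thm:two}
If OMv on $n\times n$ matrices of VC-dimension at most $2$ can be solved in
total time $R(n)$, then $R(n)=\tOmega(\TOMv/n^{1/2})$.
\end{theorem}

\paragraph{Tall matrices.}
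On an $a\times b$ matrix of VC-dimension at most $d$, the data structure
of~\cite[Theorem~1.3]{AvdBM25} takes $\tO(ab)$ time to build and
$\tO(ba^{1-1/d}+a)$ time per query. For $a=q^d$ and $b=q^2$ the query time is
$\tO(q^{d+1})$. For this shape we obtain a matching exponent.

\begin{theorem}
\label{thm:tall}
Assume the OMv Conjecture, and fix an integer $d\ge2$ and $\varepsilon>0$.
There is no data structure that, for all primes $q$, preprocesses any
$q^d\times q^2$ Boolean matrix $B$ of VC-dimension at most $d$ in polynomial
time and then computes each queried Boolean product $Bv$ in time
$O(q^{d+1-\varepsilon})$ with probability at least $2/3$.
\end{theorem}

\subsection{Technical Overview}

\paragraph{The filtering proof.}
The proof of Theorem~\ref{thm:main} in~\cite[Section 4]{AASW26}, the only
earlier one we know of, has five steps.
\begin{enumerate}
\item Sample a sparse matrix $F$, the filter, and show by a first-moment bound
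  that it avoids a pattern present in every matrix of VC-dimension above $d$.
\item Show by concentration that $F$ still has many ones.
\item Check that the guarantee passes to every matrix obtained from $F$ by
  permuting rows and columns and erasing ones.
\item Draw $\Theta(n^{\alpha_d}\log n)$ random relabelings $\pi(F)$, and show
  that the matrices $M\land\pi(F)$ together cover all ones of $M$.
\item Run the structured algorithm on each of them, amplify by majority vote,
  and take the OR.
\end{enumerate}
It is tempting to skip the filter and simply deal the ones of $M$ at random
into $K$ matrices. But the final answer is an OR, so a single matrix that
breaks the promise can corrupt it. One then needs a union bound over all $K$
matrices, which gives an exponent strictly worse than $\alpha_d$. Reusing one
filter avoids this loss, at the price of Steps 2--4.

\paragraph{The splitting proof.}
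We group the pieces differently. We still cut each row into $K$ random pieces,
but we put all $K$ pieces into the \emph{same} matrix, as separate rows. For
example, with $K=2$,
\[
  \begin{pmatrix}1&1&0&1\\ 0&1&1&1\end{pmatrix}
  \quad\longmapsto\quad
  \left(\begin{array}{cccc}
    1&0&0&1\\ 0&1&0&0\\ \hline 0&0&1&0\\ 0&1&0&1
  \end{array}\right).
\]
An $n\times n$ matrix has room for a strip of $n/K$ original rows, and it
determines their output coordinates entirely by itself. A broken promise is
therefore just one more way for a randomized algorithm to err, and the
majority vote, which is needed anyway, corrects it. No entry is lost, so there
is nothing to cover. Steps 2--4 disappear, and only the count in Step 1 and
the vote in Step 5 remain.

\subsection{Related Work}

\paragraph{The forbidden pattern.}
The pattern that we count, whose size defines $\alpha_d$, is due to Janzer and
Pohoata~\cite[Section 3]{JP}. Forbidden patterns were used earlier to bound
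VC-dimension by Alon, Moran, and Yehudayoff~\cite{AMY16}. Applying the
first-moment bound for this pattern to OMv is the idea of~\cite{AASW26}, and
we also follow that paper in stopping runs that exceed their time budget. Our
contribution is the reduction in which the count is used.

\paragraph{Splits and blocks.}
Splitting vertices so as to avoid a fixed subgraph has been studied as an
extremal problem for complete graphs by Axenovich and Martin~\cite{AM20} and
by Byrne, Tait, and Timmons~\cite{BTT23}. Cutting an OMv instance into
rectangular blocks is standard and goes back to~\cite{HKNS15}.

\paragraph{Polynomial designs.}
Section~\ref{sec:poly} uses graphs of low-degree polynomials as sets with
small pairwise intersections, as in the designs of Nisan and
Wigderson~\cite{NW94}. For $d=2$ these are lines in an affine plane, which
also underlie the proof of Theorem~\ref{thm:two} in~\cite{AASW26}.

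\section{Methodology}

This note began as an attempt to shorten~\cite[Section 4]{AASW26}. Its
arguments and text were produced by a large language model. The proofs invoke
no lemma of~\cite{AASW26}, and the only outside tool in the main proof is
Hoeffding's inequality for the majority vote.

\section{Preliminaries}

We write $[k]=\{1,\dots,k\}$. Products are Boolean, so
$(Mv)[i]=\bigvee_j(M[i,j]\land v[j])$. A set of $t$ columns of $M$ is
\emph{shattered} if each of the $2^t$ binary strings appears on those columns
in some row. The \emph{VC-dimension} $\VC(M)$ is the largest size of a
shattered set.

We take $n$ to be sufficiently large and regard the query sequence as fixed in
advance. The latter loses nothing: correct answers are unique, so adaptively
chosen queries agree with a fixed sequence until the first error. Since the
output has $n^2$ bits, every OMv algorithm has total time $\tOmega(n^2)$.

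\section{Lower Bounds for OMv from Random Splits}
\label{sec:main}

This section contains the whole proof of Theorem~\ref{thm:main}.

\begin{definition}[Splitting Rows]
A \emph{$K$-split} of a Boolean matrix $A$ is a matrix $B$ with the same
columns, with $K$ rows $(i,1),\dots,(i,K)$ for each row $i$ of $A$, and
possibly with extra rows as padding. For each entry $A[i,j]=1$ we choose one
$k\in[K]$ and set $B[(i,k),j]=1$. All other entries of $B$ are $0$. The split
is \emph{random} if these choices are uniform and independent.
\end{definition}

Row $i$ of $A$ is the OR of its $K$ pieces, so for every vector $v$,
\begin{equation}
\label{eq:recover}
  (Av)[i]=\bigvee_{k=1}^{K}(Bv)[(i,k)].
\end{equation}

\begin{lemma}[Random Splits]
\label{lem:split}
Let $d\ge3$ and $K\ge2n^{\alpha_d}$. If $B$ is an $n\times n$ random $K$-split
of any Boolean matrix $A$, then $\Pr[\VC(B)>d]\le1/16$.
\end{lemma}

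\begin{proof}
Let $\mathcal S$ be the family of subsets of $[d+1]$ that omit at most three
elements, and put $s=|\mathcal S|$ and $w=\sum_{S\in\mathcal S}|S|$. With
$g(x)=\sum_{i=0}^3\binom xi=(x^3+5x+6)/6$, we have $s=g(d+1)$. Each element
lies in $g(d)$ members of $\mathcal S$, so $w=(d+1)g(d)$. Hence
\[
  6(d+1+s)=d^3+3d^2+14d+18
  \qquad\text{and}\qquad
  6w=(d+1)^2(d^2-d+6),
\]
that is, $d+1+s=\alpha_dw$.

If $B$ shatters $d+1$ columns $j_1,\dots,j_{d+1}$, then there are distinct
rows $r_S$, one for each $S\in\mathcal S$, with $B[r_S,j_a]=1$ for all
$a\in S$. There are at most $n^{d+1+s}$ ways to choose such columns and rows,
and each choice demands a $1$ in $w$ distinct positions.

A position of $B$ can be filled by at most one entry of $A$, and an entry of
$A$ fills at most one position. So the demand can be met only if the $w$
positions belong to $w$ different $1$-entries of $A$. In that case it is met
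with probability $K^{-w}$, by independence. Since $w\ge4$, a union bound gives
\[
  \Pr[\VC(B)>d]\le n^{d+1+s}K^{-w}=(n^{\alpha_d}/K)^w\le2^{-w}\le1/16.
  \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mathcal A$ be the assumed algorithm, and let $M$ be an arbitrary
$n\times n$ Boolean matrix. Set $K=\lceil2n^{\alpha_d}\rceil$, which is at
most $n$ because $\alpha_d<1$. Cut $M$ into $O(K)$ horizontal strips of at
most $\lfloor n/K\rfloor$ rows each.

A \emph{trial} for a strip $A$ draws an $n\times n$ random $K$-split $B$ of
$A$ and runs $\mathcal A$ on $B$. It forwards each query $v$ to $\mathcal A$
and turns the reply into an answer for $Av$ using~\eqref{eq:recover}. If
$\mathcal A$ exceeds $R(n)$ steps in total or fails to return a vector, the
trial answers zero from then on. A trial takes $O(n^2+R(n))$ time. By
Lemma~\ref{lem:split}, it answers all $n$ queries correctly with probability
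at least $\frac{15}{16}\cdot\frac23=\frac58$.

For each strip, run $t=\lceil32\ln(3n)\rceil$ independent trials side by side
and answer each query by coordinatewise majority. By Hoeffding's inequality,
more than half of these trials are correct throughout, except with probability
at most $e^{-t/32}\le1/(3n)$. There are at most $n$ strips, so concatenating
their answers gives every product $Mv$, online, with probability at least
$2/3$. Therefore
\[
  \TOMv=O\bigl(K(n^2+R(n))\log n\bigr)=\tO\bigl(n^{\alpha_d}R(n)\bigr).
  \qedhere
\]
\end{proof}

\section{Lower Bounds for OMv from Polynomial Splits}
\label{sec:poly}

We now choose the pieces by an algebraic rule and deduce
Theorems~\ref{thm:two} and~\ref{thm:tall}.

\begin{lemma}[Polynomial Splits]
\label{lem:poly}
Let $d\ge2$ and let $q$ be prime. Every Boolean matrix with at most $q^{d-1}$
rows and at most $q^2$ columns has a $q$-split of VC-dimension at most $d$,
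with any desired number of padding rows. The split can be computed
deterministically in time near-linear in its size.
\end{lemma}

\begin{proof}
Label the rows by distinct polynomials $f\in\F_q[X]$ of degree less than $d$
with constant term $0$, and the columns by distinct points $(x,y)\in\F_q^2$.
Index the pieces of a row by $\F_q$, and send a $1$ in row $f$ and column
$(x,y)$ to piece $k=y-f(x)$. Then row $(f,k)$ is supported on the graph of
$f+k$. These polynomials are distinct, so any two rows share at most $d-1$
ones. If $d+1$ columns were shattered, the rows realizing $11\cdots11$ and
$11\cdots10$ would share $d$ ones.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
By Bertrand's postulate there is a prime $q$ with $\sqrt n\le q=O(\sqrt n)$.
Repeat the proof of Theorem~\ref{thm:main} with $K=q$. A strip has at most
$n/q\le q$ rows and $n\le q^2$ columns, so Lemma~\ref{lem:poly} with $d=2$
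replaces Lemma~\ref{lem:split}. We obtain $\TOMv=\tO(\sqrt n\,R(n))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tall}]
Suppose such a data structure exists, with preprocessing time $O(q^c)$. We may
assume $c\ge d+2$ and $\varepsilon\le1$. Given an $n\times n$ matrix $M$, pick
a prime $q=\Theta(n^{1/(2c)})$. Cut $M$ into $O(n^2/q^{d+1})$ tiles of shape
$q^{d-1}\times q^2$, padding with zeros. Split each tile by
Lemma~\ref{lem:poly} into a $q^d\times q^2$ matrix, and build $O(\log n)$
independent copies of the data structure for it. This takes
$\tO(n^2q^c)=\tO(n^{5/2})$ time.

Given a query, multiply each tile by the matching segment of the vector, using
a majority vote and~\eqref{eq:recover}. This costs
$\tO(q^{d+1-\varepsilon}+q^d)=\tO(q^{d+1-\varepsilon})$ time per tile and errs
with probability at most $n^{-4}$. Then take the OR along each row of tiles.
By a union bound, all $n$ answers are correct with probability $1-O(1/n)$. The
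total time is $\tO(n^{5/2}+n^{3-\varepsilon/(2c)})$, contradicting the OMv
Conjecture.
\end{proof}

\section{Conclusion}

Keeping all pieces of a row in one matrix turns the lower bound
of~\cite{AASW26} into a union bound followed by a majority vote. We have not
improved its exponent: for square matrices and $d\ge3$, it remains open
whether a saving of $n^{1/d}$ is optimal. Theorem~\ref{thm:tall} shows that,
under the OMv Conjecture, the exponent $1/d$ cannot be increased for all
matrix shapes at once.

\begin{thebibliography}{AvdBM25}

\bibitem[AASW26]{AASW26}
A.~Abboud, S.~Akmal, R.~Safier, and N.~Wallheimer.
Lower bounds for structured OMv, APSP, and triangle detection.
arXiv:2611.39095, 2026.

\bibitem[AM20]{AM20}
M.~Axenovich and R.~R. Martin.
Splits with forbidden subgraphs.
arXiv:2006.14466, 2020.

\bibitem[AMY16]{AMY16}
N.~Alon, S.~Moran, and A.~Yehudayoff.
Sign rank versus VC dimension.
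In \emph{COLT}, 2016. arXiv:1503.07648.

\bibitem[AvdBM25]{AvdBM25}
E.~Anand, J.~van den Brand, and R.~McCarty.
The structural complexity of matrix-vector multiplication.
arXiv:2502.21240, 2025.

\bibitem[BTT23]{BTT23}
J.~Byrne, M.~Tait, and C.~Timmons.
Forbidden subgraphs and complete partitions.
arXiv:2308.16728, 2023.

\bibitem[HKNS15]{HKNS15}
M.~Henzinger, S.~Krinninger, D.~Nanongkai, and T.~Saranurak.
Unifying and strengthening hardness for dynamic problems via the online
matrix-vector multiplication conjecture.
In \emph{STOC}, 2015.

\bibitem[JP20]{JP}
O.~Janzer and C.~Pohoata.
On the Zarankiewicz problem for graphs with bounded VC-dimension.
arXiv:2009.00130, 2020.

\bibitem[NW94]{NW94}
N.~Nisan and A.~Wigderson.
Hardness vs randomness.
\emph{Journal of Computer and System Sciences}, 49(2):149--167, 1994.

\end{thebibliography}

\end{document}
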